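# A Characterization of the Costs for Which Semi-Algebraic Label Rankers Are Learnable on Lists of Any Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the ranking costs for which the number of instances to be labeled can be bounded independently of the number of alternatives. We allow any bounded cost with finitely many labels per list length, and any distribution. The ranking classes are semi-algebraic, which covers linear scores and fixed-size tree ensembles and ReLU networks. To each cost $c$ we attach a number $\Lambda_c$, defined by a game on a single list. We prove that $\Lambda_c$ equals the limiting minimax excess risk, in the worst case over these classes, with or without selective sampling. Hence all these classes are learnable if and only if $\Lambda_c=0$. The learner that attains this limit is randomized, may predict outside the class, and is not computationally efficient. We compute $\Lambda_c$ in closed form for subadditive retrieval measures with binary judgments. The criterion also separates measures that look alike: it holds for average precision and fails for the eleven-point interpolated version.

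## 1 Introduction

This paper studies how the cost function affects the number of labels needed in label ranking, where the aim is to order a finite set of alternatives for each instance. In Information Retrieval (IR), the instances are queries, the alternatives are documents, and a label is a set of relevance judgments. Labels are expensive and collections are very large. A useful guarantee should therefore depend on the ranking model and not on the length of the lists.

Amini et al. [1] addressed the labeling effort for an arbitrary cost $c$. Building on [11], they defined a divergence $d_c$ between rankings, and queried the instances on which the current ranker diverges most from a randomized ranker obtained by cross-validation. As they point out, their bound never falls below the risk of that reference. This leaves a basic question open. For which costs can any strategy approach the best ranker of a model, with a number of labels that does not grow with the collection?

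Later work has followed two directions. (a) The dependence on list length can be removed for convex Lipschitz surrogates of the cost with norm-bounded linear scores [17]. (b) One can fix the cost and ask which classes are learnable. This was done for two families of ranking costs on a fixed number of alternatives [15]. With unboundedly many alternatives, it has been studied for multiclass and list prediction [2,5,6,14], and prediction with several correct answers is treated in [9]. For example, linear scores can be learned independently of the number of alternatives when exactly one alternative is correct and only the first position counts [6].

These results do not say which costs behave well. On lists of bounded length, empirical risk minimization learns the usual parametric models under every cost. On unbounded lists, we will see that sensitivity to a single judgment is harmless for some costs and prevents learning for others.

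We answer the question for all bounded costs and semi-algebraic models, in the framework of section 2. In section 3 we identify the only obstruction, which we call a *ladder*. It is a long sequence of sets of rankings of one list, along which each pair of alternatives changes order only a few times. If every set in the sequence offers a useful choice to someone who knows the label, we build a class that no selective sampler can learn. If long ladders of this kind do not exist, every semi-algebraic class is learned by a cross-validation ranker followed by a rounding step based on $d_c$. The two bounds meet exactly. In section 4 we evaluate the criterion on IR measures.

## 2 Notation

Write $[A]=\{1,\dots,A\}$ and let $\sigma_A$ be the set of rankings of $[A]$, where $\pi(i)$ is the position of alternative $i$. For each $A\ge1$ we are given a finite label set $\mathcal L_A$ and a cost $c:\sigma_A\times\mathcal L_A\to[0,1]$. Nothing else is assumed about $c$.

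When an argument of $c$ is a probability distribution, we take the expectation. For distributions $P,Q$ on $\sigma_A$, let
$$d_c(P,Q)=\max_{\ell\in\mathcal L_A}\,[c(P,\ell)-c(Q,\ell)].$$
For deterministic rankings this is the divergence of [1]. For randomized ones, we keep the maximum outside the expectation.

Each instance $x\in\mathcal X$ has $A_x$ alternatives, and $\sup_xA_x$ may be infinite. We take $\mathcal X$ countable to avoid questions of measurability. A ranking function $\bar f$ maps $x$ to an element of $\sigma_{A_x}$, and a randomized one maps it to a distribution on $\sigma_{A_x}$. Its risk under a distribution $\mathcal D$ is $\epsilon(\bar f)=\mathbb E_{(x,\ell)\sim\mathcal D}\,c(\bar f(x),\ell)$. The minimax excess risk of a class $\mathcal F$ is
$$\mathcal E_n(\mathcal F)=\inf_{\text{learners}}\ \sup_{\mathcal D}\Big[\mathbb E\,\epsilon(\hat f)-\inf_{\bar f\in\mathcal F}\epsilon(\bar f)\Big],$$
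where the learner receives $n$ i.i.d. labeled examples and returns any randomized ranking function $\hat f$.

We define $\mathcal E^{sel}_n(\mathcal F)$ in the same way for *selective samplers*. These know the marginal of $\mathcal D$ on $\mathcal X$, see an unlimited unlabeled pool, and request $n$ labels adaptively. Clearly $\mathcal E_n^{sel}\le\mathcal E_n$.

**Definition 1 (Semi-algebraic classes).** *A class $\mathcal F=\{\bar f_\theta:\theta\in\Theta\}$ has complexity at most $k$ if $\Theta$ is a bounded subset of $\mathbb R^k$ and the following holds. For every $x$ and every pair of alternatives, the order of the pair in $\bar f_\theta(x)$ is a Boolean function of at most $k$ tests $a(\theta)>0$ with $a$ affine. A class of finite complexity is called semi-algebraic.*

The tests may depend on $x$ and on the pair in any way. Polynomial tests of bounded degree are covered: replace $\theta$ by its vector of monomials, scaled to unit length. This is the setting of [8]. It includes sorting by linear or polynomial scores, by tree ensembles of fixed size, and by ReLU networks of fixed architecture, on a fixed number of features and with ties broken by index. The complexity of a set of rankings is its complexity as a class on one instance.

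We will use the following standard count:
$$R\text{ affine functions on }\mathbb R^k\text{ take at most }(2R+1)^k\text{ sign vectors in }\{-,0,+\}^R.\tag{1}$$

## 3 A Characterization of Learnable Costs

We first define ladders and state the main theorem. We then give the learning algorithm, and finally the matching lower bound.

### 3.1 Ladders and the Main Theorem

A *menu* is a nonempty set $M\subseteq\sigma_A$. It *splits* a pair of alternatives if two of its members order that pair differently. Its cost is that of its best member once the label is known:
$$c(M,\ell)=\min_{\pi\in M}c(\pi,\ell).$$
For a distribution $\lambda$ on labels, the *advantage* of $M$ is
$$\mathrm{adv}_\lambda(M)=\min_{\tau\in\sigma_A}c(\tau,\lambda)-\mathbb E_{\ell\sim\lambda}\,c(M,\ell).$$
It compares an informed choice within $M$ to the best uninformed choice among all rankings.

The *radius* of a random menu $M$ is
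$$\mathrm{rad}(M)=\min_P\max_\ell\,[c(P,\ell)-\mathbb E\,c(M,\ell)]=\max_\lambda\ \mathbb E\,\mathrm{adv}_\lambda(M).\tag{2}$$
The second equality is the minimax theorem. Advantages lie in $[-1,1]$, so a maximizing $\lambda$ satisfies
$$\mathbb P\big(\mathrm{adv}_\lambda(M)\ge\mathrm{rad}(M)-\alpha\big)\ge\alpha/3\qquad(0<\alpha\le1).\tag{3}$$

**Definition 2 (Ladders).** *A $(k,N)$-ladder is a sequence of menus $M_1,\dots,M_N\subseteq\sigma_A$, called rungs, such that:*

1. *each rung has complexity at most $k$;*
2. *for each pair of alternatives, $[N]$ can be partitioned into at most $k$ intervals $I$ such that either $|I|=1$ or $\bigcup_{j\in I}M_j$ does not split the pair.*

*The radius of a ladder is the radius of a uniformly random rung. We set*
$$\Lambda_c=\sup_k\ \limsup_{N\to\infty}\ \sup\{\text{radius of a }(k,N)\text{-ladder, over all }A\}.$$

Choose one ranking in each rung, and let $Q$ be their uniform mixture. The radius is the least $r$ for which a single $P$ satisfies $d_c(P,Q)\le r$ for all such $Q$. Taking $A=1$ shows that $\Lambda_c\ge0$. Any subsequence of a ladder is a ladder with the same $k$.

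As an example, take precision at 1 with independent fair relevance judgments. Let rung $j$ offer to move either alternative $2j-1$ or alternative $2j$ to the top of a fixed ranking. Every ranking succeeds with probability $1/2$ and every rung with probability $3/4$. The radius is thus at least $1/4$, however long the ladder is.

**Theorem 3.** *Let $c$ be any cost as in section 2.*

*(a) For every $k$ and $\alpha>0$ there is an $n_0$, depending only on $c$, $k$ and $\alpha$, such that $\mathcal E_n(\mathcal F)\le\Lambda_c+\alpha$ for all $n\ge n_0$ and all classes of complexity at most $k$.*

*(b) For every $\beta<\Lambda_c$ there is a semi-algebraic class with $\mathcal E^{sel}_n(\mathcal F)\ge\beta$ for all $n$. This holds even if the label is a deterministic function of the instance.*

*Consequently, with suprema over all semi-algebraic classes,*
$$\sup_{\mathcal F}\limsup_{n\to\infty}\mathcal E_n(\mathcal F)=\sup_{\mathcal F}\limsup_{n\to\infty}\mathcal E^{sel}_n(\mathcal F)=\Lambda_c.$$

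### 3.2 Rounding the Cross-Validation Ranker

In this section a *simplex* is a bounded, relatively open simplex in $\mathbb R^k$, of any dimension from $0$ to $k$. An affine function *crosses* a simplex if it takes both positive and negative values there. Otherwise it is positive, negative or zero throughout. Which of these four *statuses* holds is determined by the signs of the function at the vertices.

**Theorem 4 (Cuttings [3,12]).** *Let $\mu$ be a finitely supported distribution on affine functions on $\mathbb R^k$, and let $0<\eta<1$. Every bounded set can be covered by at most $C_k\eta^{-k}$ simplices, each crossed with $\mu$-probability at most $\eta$. The constant $C_k$ depends only on $k$.*

The usual statement has closed, possibly unbounded cells. Clipping them, triangulating them and taking all faces gives the form above.

Fix a class of complexity at most $k$, and let $\mathcal H_x$ be the finite set of affine functions used on the instance $x$. A *cover* $\Xi$ is a list of at most $C_k\eta^{-k}$ simplices whose union contains $\Theta$. We write $\Xi(\theta)$ for the first one that contains $\theta$. A simplex $S$ meeting $\Theta$ defines the menu
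$$M_x(S)=\{\bar f_\theta(x):\theta\in S\cap\Theta\}.$$

The next lemma is a minimax form of the reweighting argument of [4].

**Lemma 5.** *For every $x$ and every finitely supported distribution $Q$ on $\Theta$, there is a finitely supported random cover $\Xi$ such that, for $\theta\sim Q$ independent of $\Xi$,*
$$\mathbb P\big(a\text{ crosses }\Xi(\theta)\big)\le\eta\qquad\text{for all }a\in\mathcal H_x.$$

*Proof:* One player chooses $a\in\mathcal H_x$ and the other chooses a cover. The payoff is $Q\{\theta:a\text{ crosses }\Xi(\theta)\}$. Only finitely many payoff vectors occur, so the game is finite. By Theorem 4, every mixed strategy of the first player can be held to $\eta$. The minimax theorem gives the claim. ∎

---

**Algorithm 1.** Rounded cross-validation ranker

**Input:** a labeled sample $Z$ of size $n$, a parameter $\eta$, an instance $x$.

- For every subsample $T$ of $Z$, let $\hat\theta(T)\in\Theta$ minimize the total cost on $T$. Ties are broken by a fixed rule that depends only on the multiset $T$.
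- Let $Q$ be the distribution of $\hat\theta(T)$ when $T$ keeps each example independently with probability $1/2$.
- Take the random cover of Lemma 5 for $(x,Q)$, and form the random menu $M=M_x(\Xi(\theta))$ with $\theta\sim Q$.

**Output:** a distribution $P$ on rankings that attains the minimum in (2) for $M$.

---

Leave-one-out analyses of averages of empirical minimizers were recently used for adversarially robust classification [10,13]. The next proof follows that idea, with the best cost within a simplex in place of the loss.

**Lemma 6.** *Suppose that every random menu formed by Algorithm 1 has radius at most $r$. Then for every $\mathcal D$ its expected excess risk is at most*
$$r+C'_k\sqrt{\ln(2n/\eta)/n},$$
*where $C'_k$ depends only on $k$.*

*Proof:* Fix $m=n+1$ examples $(x_t,\ell_t)$ and any $\theta^*\in\Theta$. Let $P_t$ and $\Xi_t$ be the output and the random cover obtained at $x_t$ from the other $n$ examples. Put
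$$\varphi_t(\theta)=c\big(M_{x_t}(\Xi_t(\theta)),\ell_t\big),$$
and note that $\varphi_t(\theta)\le c(\bar f_\theta(x_t),\ell_t)$.

Let $T$ be a uniform subset of $[m]$, independent of the covers. Set $\xi_t=-1$ for $t\in T$ and $\xi_t=1$ otherwise. Given $t\notin T$, the parameter $\hat\theta(T)$ has the distribution $Q$ used at $x_t$. By (2),
$$\sum_tc(P_t,\ell_t)\le mr+2\,\mathbb E\sum_{t\notin T}\varphi_t(\hat\theta(T))
=mr+2\,\mathbb E\sum_{t\in T}\varphi_t(\hat\theta(T))+2\,\mathbb E\sum_t\xi_t\varphi_t(\hat\theta(T)).$$

Since $\hat\theta(T)$ minimizes the cost on $T$, the middle term on the right is at most
$$2\,\mathbb E\sum_{t\in T}c(\bar f_{\theta^*}(x_t),\ell_t)=\sum_tc(\bar f_{\theta^*}(x_t),\ell_t).$$

For the last term, condition on the covers. Membership in a simplex is determined by the signs of at most $k+1$ affine functions. By (1), the vector $(\varphi_t(\theta))_{t\le m}\in[0,1]^m$ takes at most
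$$K=\big(2(k+1)mC_k\eta^{-k}+1\big)^k$$
values as $\theta$ varies. The $\xi_t$ are independent uniform signs, so Massart's finite class inequality bounds the last term by $2\sqrt{2m\ln K}$.

Divide by $m$ and take the expectation over an i.i.d. sample. By exchangeability, the left side becomes the expected risk of the algorithm. ∎

It remains to bound these radii by those of ladders. The Ramsey argument in Step 2 below is the one that bounds alternations along indiscernible sequences in model theory (see [16]).

**Lemma 7.** *For every $k$ there is a $k'$ with the following property. For all $N$ and $0<\alpha\le1$ there is an $\eta>0$, depending only on $k$, $N$ and $\alpha$, such that for every random menu $M$ formed by Algorithm 1, some $(k',N)$-ladder has radius at least $\mathrm{rad}(M)-\alpha$.*

*Proof:* Write $M=M_x(S)$, where $S$ is a random simplex, and let $\lambda$ be optimal in (2). Call a simplex *good* if its menu has advantage at least $\mathrm{rad}(M)-\alpha$. We draw simplices independently from the distribution of $S$ conditioned on being good. By (3), each $a\in\mathcal H_x$ crosses a draw with probability at most $\eta'=3\eta/\alpha$.

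View an affine function as a point of $\mathbb R^{k+1}$ and apply (1) to its values at the vertices. On any $L$ simplices, the affine functions have at most
$$\Pi(L)=\big(2(k+1)L+1\big)^{k+1}$$
status patterns. Fix $s\ge k+2$ with $\Pi(s)<2^s$, and set $k'=k(5s+3)$. By Ramsey's theorem there is an $L=L(k,N)$ such that every coloring of the $s$-subsets of $[L]$ with $2^{4^s}$ colors has a homogeneous set of size $N$.

*Step 1: few crossings.* Let $q$ be the probability that some $a\in\mathcal H_x$ crosses all of $s$ draws. Make $L'=\lfloor1/(2\eta')\rfloor$ further draws. The first such $a$ crosses none of them with probability at least $1/2$. So with probability at least $q/2$, the first $s$ draws are exactly those crossed by some $a$.

By exchangeability, the same holds for every $s$-subset of the $s+L'$ draws. At most $\Pi(s+L')$ subsets can have this property at once. Hence
$$q\le2\,\Pi(s+L')\Big/\binom{s+L'}{s}.$$
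This bound tends to $0$ as $\eta\to0$, because $s>k+1$. Choose $\eta$ so that it is below $1/\binom Ls$. By the union bound, there is a sequence of $L$ good simplices of which each $a\in\mathcal H_x$ crosses fewer than $s$.

*Step 2: few changes of status.* Color each increasing $s$-tuple of this sequence by the set of status patterns that $\mathcal H_x$ realizes on it. Let $S_1,\dots,S_N$ be a homogeneous subsequence.

Suppose that the statuses of some $a\in\mathcal H_x$ along it form at least $4(s+1)$ maximal runs. Some status $z$ then has at least $s+1$ runs. So there are $2s$ increasing indices at which the status is alternately equal to $z$ and different from $z$. Group them into $s$ consecutive pairs and pick one index from each pair. This yields $2^s$ distinct patterns, each realized on some increasing $s$-tuple. By homogeneity they are all realized on one tuple, which contradicts $\Pi(s)<2^s$. Every $a$ therefore has at most $4s+3$ runs.

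*Step 3: the ladder.* Break the crossing runs of $a$ into singletons. This partitions $[N]$ into at most $5s+3$ intervals. On each interval that is not a singleton, $a$ has one sign throughout the union of the simplices.

For a pair of alternatives, take the common refinement of these partitions over its at most $k$ tests. It has at most $k'$ intervals and satisfies condition 2 of Definition 2. Each $M_x(S_j)$ has complexity at most $k$. These menus thus form a $(k',N)$-ladder. All the $S_j$ are good, so (2) gives the bound on its radius. ∎

*Proof of Theorem 3(a):* We may assume $\alpha\le1$. Choose $N$ so that all $(k',N)$-ladders have radius at most $\Lambda_c+\alpha/3$. Take $\eta$ from Lemma 7 applied with $\alpha/3$. Lemma 6 then holds with $r=\Lambda_c+2\alpha/3$, and its second term is at most $\alpha/3$ for large $n$. ∎

The following form of the bound gives rates. Call a random menu *$\eta$-sparse* if it splits each pair with probability at most $\eta$. Let $\Gamma_c(\eta)$ be the supremum of the radii of $\eta$-sparse random menus, over all $A$.

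**Corollary 8.** *We have $\Lambda_c\le\lim_{\eta\to0}\Gamma_c(\eta)$. If $\Gamma_c(\eta)=O(\eta^b)$ for some $b>0$, then every class of complexity at most $k$ has $\mathcal E_n(\mathcal F)\le C\sqrt{\ln n/n}$ for $n\ge2$, where $C$ depends only on $c$ and $k$.*

*Proof:* A uniform rung of a $(k,N)$-ladder is $(k/N)$-sparse, which gives the first claim. A menu $M_x(S)$ splits a pair only if one of the tests of that pair crosses $S$. The menus of Algorithm 1 are therefore $k\eta$-sparse. Apply Lemma 6 with $\eta=n^{-1/(2b)}$. ∎

### 3.3 A Matching Lower Bound for Selective Sampling

We use one ladder per instance, with rapidly growing lengths. On each instance, a ranking function chooses freely within one rung, and the rung is determined by its choices on the earlier instances. A given pair is split by only a few rungs, and this keeps the complexity bounded.

*Proof of Theorem 3(b):* Fix $\beta<\beta'<\Lambda_c$. For some $k$, there are arbitrarily long ladders whose radius exceeds $\beta'$ by a fixed amount. By (3), a fixed fraction of their rungs have advantage at least $\beta'$. Passing to subsequences, we obtain for every $N$ a $(k,N)$-ladder and a label distribution under which *every* rung has advantage at least $\beta'$.

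*The class.* Set $N_1=1$. Given $N_t$, choose such a ladder $M_{t,1},\dots,M_{t,N_t}$, on $A_t$ alternatives and with label distribution $\lambda_t$. Then set $N_{t+1}=N_t|\mathcal L_{A_t}|$. Let $\mathcal X=\{x_1,x_2,\dots\}$, where $x_t$ has $A_t$ alternatives.

Consider a sequence $\boldsymbol\ell=(\ell_1,\ell_2,\dots)$ with $\ell_t\in\mathcal L_{A_t}$. Let $j_t\in[N_t]$ be the position of the prefix $(\ell_1,\dots,\ell_{t-1})$ in lexicographic order. Let $\bar f_{\boldsymbol\ell}(x_t)$ be a ranking in $M_{t,j_t}$ of least cost for $\ell_t$, with ties broken by a fixed rule. The class $\mathcal F$ consists of all the $\bar f_{\boldsymbol\ell}$.

*Its complexity.* Using nested intervals, choose $u(\boldsymbol\ell)\in[0,1]$ so that, for each $t$, the prefixes of length $t$ correspond to disjoint closed intervals in lexicographic order.

Represent the rankings of each rung by points of $[-1,1]^k$, as in Definition 1. Only finitely many points and tests occur at level $t$. Subtracting a small positive constant from each test keeps its outcomes and leaves no point on its boundary. So there is a $\delta_t\in(0,1]$ such that no outcome at level $t$ changes when a point moves by at most $\delta_t$ in the maximum norm.

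Let $w_t(\boldsymbol\ell)$ be the point that represents $\bar f_{\boldsymbol\ell}(x_t)$ in its rung. It depends only on $\ell_1,\dots,\ell_t$. Put $e_1=1$, $e_{t+1}=\delta_te_t/2$, and
$$v(\boldsymbol\ell)=\sum_{t\ge1}e_t\,w_t(\boldsymbol\ell).$$
We give $\bar f_{\boldsymbol\ell}$ the parameter $(u,v)$, which lies in a bounded subset of $\mathbb R^{k+1}$.

Fix $x_t$ and a pair of alternatives, and take the partition of $[N_t]$ from Definition 2. The interval that contains $j_t$ is determined by at most $k-1$ threshold tests on $u$. If it is not a singleton, it determines the order of the pair. If it is a singleton, it determines the prefix, and hence the vector $v_0=\sum_{s<t}e_sw_s$. Moreover,
$$\Big\|\frac{v-v_0}{e_t}-w_t\Big\|_\infty\le\frac{2e_{t+1}}{e_t}=\delta_t.$$
The order of the pair is then given by the at most $k$ tests of that rung applied to $(v-v_0)/e_t$, and these are affine in $v$. In total we use at most $k-1+k^2$ tests. So $\mathcal F$ has complexity at most $k^2+k$.

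*The lower bound.* Draw the $\ell_t\sim\lambda_t$ independently, and let $\mathcal D$ be uniform on $(x_1,\ell_1),\dots,(x_m,\ell_m)$. Put $b_t=\min_\tau c(\tau,\lambda_t)$. The rung $M_{t,j_t}$ is independent of $\ell_t$, so
$$\mathbb E\,\epsilon(\bar f_{\boldsymbol\ell})\le\frac1m\sum_{t\le m}b_t-\beta'.$$
A selective sampler sees at most $n$ of the labels. Given everything it sees, each of the others still has distribution $\lambda_t$. Its expected risk is thus at least $\frac1m\sum_{t\le m}b_t-n/m$.

Choose $m\ge n/(\beta'-\beta)$. The expected excess risk is at least $\beta$ on average over $\boldsymbol\ell$, and hence for some $\boldsymbol\ell$. ∎

## 4 Applications

We now evaluate $\Lambda_c$ for IR measures with binary judgments. A label is a nonempty set $Y$ of relevant alternatives.

### 4.1 Retrieval Measures

A *retrieval measure* assigns a gain $G_p(R)\in[0,1]$ to each $p\ge1$ and each set $R$ of at most $p$ positions. Here $p$ is the number of relevant alternatives, and $R$ lists the positions at which they are retrieved. We require that:

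- $G_p(\emptyset)=0$;
- $G_p(R)\le G_p(R')$ whenever there is an injection $\iota:R\to R'$ with $\iota(r)\le r$ for all $r$;
- $G_p(R\cup R')\to G_p(R)$ as $\min R'\to\infty$.

The cost is $c(\pi,Y)=1-G_{|Y|}(\pi(Y))$. We bound $\Lambda_c$ by two explicit quantities:
$$J=\lim_{N\to\infty}\ \sup\{G_p([t+s])-G_p([t]):\ t\ge0,\ s\ge1,\ t+Ns\le p\},$$
$$\phi(\gamma)=\sup\{G_p(R)-G_p(R'):\ R'\subseteq R,\ |R\setminus R'|\le\gamma p\}.$$
The first is the gain from retrieving a vanishing fraction of the missing relevant alternatives. The second is the loss from dropping a fraction $\gamma$ of all the relevant ones.

The upper bound rests on a lemma that involves no cost. From a sparse menu, one can build a single ranking that is likely to give any fixed alternative its best position in the menu. The construction reranks a shortlist, in the spirit of the two-stage multiclass learners of [2,5], and does so at all depths at once.

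**Lemma 9.** *Let $B\ge3$ be an integer, and let $M$ be an $\eta$-sparse random menu with $\eta\le1/(108B^6)$. Put $r(i)=\min_{\pi\in M}\pi(i)$. There is a random ranking $\tau$, jointly distributed with $M$, such that $\mathbb P(\tau(i)>r(i))\le3/B$ for every alternative $i$.*

*Proof:* Let $W=3B$ and $V=2BW$, so that $\eta\le1/(BV^2W)$. Let $\pi$ be a member of $M$ chosen by a fixed rule.

*A reference ranking.* We build a deterministic ranking $g$ from its last position to its first. Suppose that $h$ alternatives remain. At most $h/B$ of them have $\pi$-rank at most $h/B$ within the remaining set. So one of them has such a rank with probability at most $1/B$, and we give it position $h$.

Fix an alternative $i$. Let $E$ be the number of $j$ with $g(j)\le VWg(i)$ such that $M$ splits $\{i,j\}$. By the choice of $g$ and by Markov's inequality, the following both hold with probability at least $1-2/B$:

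- the $\pi$-rank of $i$ within $\{j:g(j)\le g(i)\}$ exceeds $g(i)/B$;
- $E\le g(i)/V$.

Assume that they hold. If $j$ precedes $i$ in $\pi$ and the pair is not split, then $j$ precedes $i$ throughout $M$. Hence $r(i)\ge g(i)/B-E\ge g(i)/(2B)$, and so
$$E\le g(i)/V\le r(i)/W.\tag{4}$$

*Reranking.* We build a ranking $\rho$ from its first position to its last. If $W$ divides $h$, position $h$ receives the unplaced alternative that comes first in $g$. Otherwise it receives the alternative that comes first in $\pi$ among the unplaced $j$ with $g(j)\le Vh$.

The first rule ensures that $\rho(i)\le Wg(i)$. Among the positions $h<\rho(i)$, at most $(\rho(i)-1)/W$ are multiples of $W$, and at most $g(i)/V$ satisfy $Vh<g(i)$. Each of the others holds some $j$ that precedes $i$ in $\pi$ and has $g(j)\le VWg(i)$. There are at most $r(i)-1+E$ such $j$. By (4),
$$(\rho(i)-1)(1-1/W)\le r(i)-1+2r(i)/W.$$
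It follows that $\rho(i)(W-1)\le r(i)(W+2)$, and thus $\rho(i)(1-1/B)\le r(i)$.

*Thinning.* Choose a residue modulo $B$ uniformly and independently. Obtain $\tau$ by moving to the end all alternatives whose position in $\rho$ has this residue. With probability $1-1/B$, alternative $i$ is not moved. In that case
$$\tau(i)\le\rho(i)-\lfloor\rho(i)/B\rfloor=\lceil\rho(i)(1-1/B)\rceil\le r(i).$$
The total probability of failure is at most $3/B$. ∎

**Proposition 10.** *Every retrieval measure satisfies*
$$J\le\Lambda_c\le\lim_{\gamma\to0}\phi(\gamma).$$
*If $\phi(\gamma)=O(\gamma^b)$ for some $b>0$, the rate $O(\sqrt{\ln n/n})$ of Corollary 8 holds.*

*Proof:* Take $M$ and $\tau$ as in Lemma 9, and put $\gamma=\sqrt{3/B}$. For a label $Y$ of size $p$, let $Y'=\{i\in Y:\tau(i)\le r(i)\}$. By Markov's inequality, $|Y\setminus Y'|\le\gamma p$ with probability at least $1-\gamma$. In that case, for every $\pi\in M$,
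$$G_p(\tau(Y))\ge G_p(\pi(Y'))\ge G_p(\pi(Y))-\phi(\gamma).$$
Hence $\Gamma_c(1/(108B^6))\le\phi(\gamma)+\gamma$. Corollary 8 gives the upper bound and the rate.

For the lower bound, let $t+Ns\le p$ and let $q$ be large. The alternatives consist of a set $Y_0$ of size $t$, then $N$ families of $q$ groups of size $s$, and one more family of $q$ groups of size $p-t-Ns$. All these sets are disjoint. The random label is $Y_0$ together with one uniformly chosen group from each family.

Fix a ranking that starts with $Y_0$. For $j\le N$, let rung $j$ contain the $q$ rankings obtained by moving one group of family $j$ directly behind $Y_0$. A pair leaves its default order only if the moved group contains one of its members. So at most two rungs affect the pair. Within a rung parametrized by $\theta\in[q]$, four threshold tests determine its order. This is therefore a $(5,N)$-ladder, and each rung gains at least $G_p([t+s])$.

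Now take any fixed ranking and any $K\ge t$. With probability at least $1-K/q$, no relevant alternative outside $Y_0$ appears in its first $K$ positions. Its expected gain is thus at most
$$G_p\big([t]\cup\{K+1,\dots,K+p-t\}\big)+K/q.$$
This tends to $G_p([t])$ when we let $q$ and then $K$ grow. By (2), $\Lambda_c\ge J$. ∎

Call a measure *subadditive* if $G_p(R\cup R')\le G_p(R)+G_p(R')$. For such measures the two bounds coincide.

**Theorem 11.** *For every subadditive retrieval measure,*
$$\Lambda_c=\lim_{N\to\infty}\ \sup_p\ G_p\big([\lfloor p/N\rfloor]\big).$$

*Proof:* Subadditivity and monotonicity give $\phi(1/N)\le\sup_pG_p([\lfloor p/N\rfloor])$. Taking $t=0$ and $s=\lfloor p/N\rfloor$ shows that $J$ is at least the stated limit. Apply Proposition 10. ∎

For these measures, the excess risk that no amount of data removes is exactly the gain that a vanishing fraction of the relevant alternatives can earn.

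### 4.2 Results for Standard Measures

**Cutoff measures.** Precision at $K$, success at $K$ (the measure $a@n$ of [1]) and reciprocal rank are subadditive. They reach gain $1$ with a bounded number of relevant alternatives, so $\Lambda_c=1$. Recall at $K$ and R-precision have $\phi(\gamma)\le\gamma$, so $\Lambda_c=0$.

**Discounted gains.** Let $D$ be a nonincreasing discount with $D(1)>0$ and $D(r)\to0$, and put $I(p)=\sum_{r\le p}D(r)$. The normalized discounted cumulative gain (NDCG) is $G_p(R)=\sum_{r\in R}D(r)/I(p)$. Let
$$\psi(N)=\sup_pI(\lfloor p/N\rfloor)/I(p).$$
Then $\psi(NN')\le\psi(N)\psi(N')$, so $\psi$ is either identically $1$ or decays polynomially. This gives a zero-one law: for every discount, either $\Lambda_c=1$, or $\Lambda_c=0$ with rate $O(\sqrt{\ln n/n})$.

For $D(r)=1/\log_2(1+r)$ we have $D(3r)\ge D(r)/2$, so $\psi(3)\le2/3$. For $D(r)=r^{-b}$ we have $\psi(2)\le2^{b-1}$ if $0<b<1$, and $\psi\equiv1$ if $b\ge1$. The discount $1/r$ is also the critical one in [18], for the different question of distinguishing two fixed rankers.

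**Average precision.** Write $R=\{r_1<r_2<\cdots\}$. Average precision is $G_p(R)=\frac1p\sum_jj/r_j$. Removing $s$ positions deletes $s$ terms and lowers the numerator of the $j$-th term by at most $\min(s,j)$. Since $r_j\ge j$, the loss is at most $\frac sp(2+\ln\frac ps)$. Thus $\phi(\gamma)\le\gamma(2+\ln\frac1\gamma)$ and $\Lambda_c=0$.

Interpolated precision at a recall level $\kappa\in[0,1)$ is $\max\{j/r_j:j\ge\kappa p\}$, with $\max\emptyset=0$. Taking $s=1$ and $t=\max(\lceil\kappa p\rceil,1)-1$ gives $J=1$. The eleven-point average over $\kappa=0,0.1,\dots,1$ therefore has $\Lambda_c\ge1/11$.

**Rank loss.** The rank loss of [1] is the fraction of misordered relevant–irrelevant pairs. Predicting any member of a menu loses at most the fraction of these pairs that the menu splits. So $\Gamma_c(\eta)\le\eta$ and $\Lambda_c=0$.

**All-or-nothing measures.** The next two measures both have $J=0$ and $\phi\equiv1$, so Proposition 10 says nothing about them. Theorem 3 separates them.

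**Proposition 12.** *If the gain is the indicator that all $p$ relevant alternatives lie in the first $p$ positions, then $\Gamma_c(\eta)\le\sqrt{2\eta}$ and $\Lambda_c=0$. If it is the indicator that they all lie in the first $2p$ positions, then $\Lambda_c\ge1/2$.*

*Proof:* Let $M$ be $\eta$-sparse and put $\gamma=\sqrt{2\eta}$. Let $w(Y)$ be the probability that some ranking of $M$ has $Y$ as an initial segment. If $Y$ and $Y'$ are not nested, these two events together force $M$ to split a fixed pair $i\in Y\setminus Y'$, $j\in Y'\setminus Y$. By Bonferroni's inequality, every antichain of $h$ sets satisfies
$$\sum w(Y)\le1+\eta h(h-1)/2.$$

Consider an antichain whose members all have $w(Y)>\gamma$. It cannot contain $h_0=\lfloor\gamma/\eta\rfloor+1$ sets, since the inequality would give $h_0\gamma<2$, whereas $h_0\gamma>\gamma^2/\eta=2$. So $h\le\gamma/\eta$, and the inequality gives $\sum(w(Y)-\gamma)\le1$.

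The weights $(w(Y)-\gamma)_+$ thus sum to at most $1$ on every antichain. By Dilworth's theorem [7], they are the inclusion probabilities of a random chain. (For rational weights, replace each set by a proportional number of incomparable copies. The general case follows by continuity.) Every chain consists of initial segments of one ranking. Hence $\mathrm{rad}(M)\le\gamma$.

For the second measure, take $A=2p+1\ge Nq$ and a uniformly random $Y$ of size $p$. A ranking succeeds exactly when its last alternative is irrelevant, which has probability $(p+1)/(2p+1)$. Choose $N$ disjoint sets of $q$ alternatives. Let rung $j$ offer to move any one member of the $j$-th set to the end of a fixed ranking. As before, this is a $(5,N)$-ladder. Each rung succeeds with probability at least $1-2^{-q}$. Letting $p$ and $q$ grow proves the claim. ∎

**Table 1.** Limiting excess risk in the worst case over semi-algebraic classes, for binary judgments. Every zero comes with the rate $O(\sqrt{\ln n/n})$, uniformly in the list length.

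| Measure | $\Lambda_c$ |
|---|---|
| Rank loss, recall at $K$, R-precision | $0$ |
| Precision at $K$, success at $K$, reciprocal rank | $1$ |
| NDCG with logarithmic discount, or $r^{-b}$ with $0<b<1$ | $0$ |
| NDCG with a fixed cutoff, or $r^{-b}$ with $b\ge1$ | $1$ |
| Average precision | $0$ |
| Interpolated precision at a recall level below 1 | $1$ |
| Eleven-point interpolated average precision | $\ge1/11$ |
| All relevant alternatives in the first $p$ positions | $0$ |
| All relevant alternatives in the first $2p$ positions | $\ge1/2$ |

## 5 Conclusion

We characterized the bounded costs under which every semi-algebraic class of label rankers can be learned on lists of unbounded length. The criterion concerns a single list and involves no sample. It also gives the exact worst-case excess risk that remains when learning fails, and selective sampling does not lower this value. The optimal limit is reached by combining the two tools of [1], a cross-validation ranker and a cost-specific divergence, with a geometric rounding step.

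The result has three limitations. (1) When $\Lambda_c>0$, the theorem exhibits one hard class, and a particular model or distribution may still be easy. (2) Algorithm 1 is not efficient, and we did not optimize the dependence of its bounds on the complexity $k$. (3) We have a closed formula for $\Lambda_c$ only for subadditive retrieval measures.

The proof of Theorem 3 uses only that an output is described by finitely many bits. It therefore applies unchanged to other finite output spaces, such as label sets or matchings, with bits in place of pairs. It does rely on cuttings, and we do not know whether a similar characterization holds for all classes whose pairwise comparisons have finite VC dimension.
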